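# Measurement Limits for Weak Sparse Signal Recovery with Log, Laplace, and Geman Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Trzasko and Manduca proposed that concave priors can save measurements when recovery is required only outside a set of small measure. This work determines how large that saving can be in two regimes. A $K\times N$ matrix is said to provide $\varepsilon$-weak recoverability if, on every support of size $S$, all but a fraction $\varepsilon$ of the signals with entries in $[-1,1]$ are recovered by global minimization of the prior. For the log, Laplace, and Geman priors with very small scale $\sigma$, the least such $K$ over all real matrices is $S+(1+o(1))S\ln(N/S)/\ln(1/\sigma)$, and Gaussian matrices attain it. This holds, for example, when $S\to\infty$, $N=S^a$ with fixed $a>1$, $\varepsilon=1/N$, and $\ln N\ll\ln(1/\sigma)\le S^{o(1)}$. The converse follows from a nonasymptotic bound for general concave priors that assumes neither stability nor good conditioning. If instead $\varepsilon=e^{-\gamma S}$, with $\gamma$ fixed, $\sigma$ small, $\gamma S\ge2\ln(1/\sigma)$, and $N\ge4S$, the least $K$ has order $S+S\ln(N/S)/\ln\ln(1/\sigma)$.

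**Keywords:** Compressed Sensing, Concave Priors, Measurement Lower Bounds, Signal Recovery, Weak Recoverability.

## I. INTRODUCTION

The number of measurements needed to reconstruct a sparse signal depends on the reconstruction model. Let $f\in\mathbb R^N$ have $S$ nonzero entries, indexed within $\Omega=\{1,\dots,N\}$, and let $\Phi$ be a real $K\times N$ matrix. With $S+1$ generic measurements, $\ell_0$-minimization recovers almost every signal on every support. Recovery of all $S$-sparse signals by $\ell_1$-minimization takes on the order of $S\ln(N/S)$ measurements. Between these lie the models

$$\min_u\;J(u)=\sum_{x\in\Omega}\rho_\sigma(|u(x)|)\quad\text{s.t.}\quad\Phi u=\Phi f,\tag{1}$$

where $\rho_\sigma$ is concave. Three common choices [1]–[3] are $\rho_\sigma(t)=\rho(t/\sigma)$ with

$$\rho(t)=\ln(1+t),\qquad\rho(t)=1-e^{-t},\qquad\rho(t)=\frac{t}{1+t}.\tag{2}$$

These are the log, Laplace, and Geman priors. After normalization, each tends to the $\ell_0$ prior as $\sigma\to0$.

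Trzasko and Manduca [1] introduced a measure-based notion of weak recoverability for such priors. They bounded the measure of an exceptional set by a quantity exponential in $S$, and observed that the associated restricted isometry condition relaxes as $\sigma\to0$. They concluded that a measurement process designed for weak recoverability could be more economical. This leaves open how many measurements the best design needs.

For recovery of all signals, the order is known. Matrices with $O(S\ln(eN/S))$ rows suffice for $\ell_1$-minimization [4], [5], and hence for the priors in (2) [6]. Chen and Gu [7] showed that priors of this type have the same null space constant as $\ell_1$, so the lower bound of Foucart et al. [8] rules out any improvement in order. For power priors, the dependence on the exponent was found in [8], [9].

Less is known once exceptions are allowed. Shen et al. [10] treated the log prior under a restricted isometry hypothesis. Woodworth and Chartrand [11] proved, for related priors and $K\ge2S$, that a suitable data-dependent parameter exists. Gaussian thresholds have been studied for power priors [12] and, by message passing, for the log prior [13]. These works give no converse for weak recovery with arbitrary matrices. The information-theoretic converses in [14], [15] concern stable or noisy recovery, whereas (1) is noiseless.

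In this work, two laws are proved for the least number $K^*$ of measurements, with the priors in (2). The first is

$$K^*=S+(1+o(1))\,\frac{S\ln(N/S)}{\ln(1/\sigma)}.\tag{3}$$

It holds for $\sigma$ superpolynomially small in $N$ and moderately small failure measures, under the conditions (6) and (7) of Section II. Section III proves the lower bound for every matrix and shows that one Gaussian matrix attains it on all supports at once. The excess $K^*-S$ is $o(S)$. No argument based on restricted isometry of order $2S$ or more can reach this range, since that property forces $K\ge2S$.

The second law concerns an exponentially small failure measure $e^{-\gamma S}$, which is the form of the bound in [1]. For fixed $\gamma$, small $\sigma$, $\gamma S\ge2\ln(1/\sigma)$, and $N\ge4S$,

$$K^*\asymp S+\frac{S\ln(N/S)}{\ln\ln(1/\sigma)}.\tag{4}$$

Thus the saving over recovery of all signals is at most doubly logarithmic in $1/\sigma$. Section IV proves a more general form of (4), and Section V gives examples.

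## II. HOW MANY MEASUREMENTS DOES WEAK RECOVERABILITY REQUIRE?

### A. Weak Recoverability on Every Support

A *concave prior* is a continuous, nondecreasing, concave function $\rho_\sigma$ on $[0,\infty)$ with $\rho_\sigma(0)=0<\rho_\sigma(1)$. Then $J$ is subadditive and $\rho_\sigma(t)/t$ is nonincreasing. The functions in (2) are strictly increasing and strictly concave, and satisfy

$$\rho'(0)=1,\qquad\rho'(1)\ge\tfrac14,\qquad\rho(t)\ge\frac t{1+t},\qquad\rho(t^2)\le2\rho(t)\ \ (t\ge1).\tag{5}$$

A signal is *recovered* if it is the unique global minimizer of (1). For $T\subset\Omega$, let $\Theta_T$ be the cube of signals that vanish off $T$ and have entries in $[-1,1]$.

*Definition 1:* $\Phi$ provides *$\varepsilon$-weak recoverability* if, for every $T$ with $|T|=S$, a uniformly random $f\in\Theta_T$ is recovered with probability at least $1-\varepsilon$. The least number of rows of such a matrix is $K^*=K^*(S,N,\sigma,\varepsilon)$.

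As in [1], the measure is uniform on a cube and the support is arbitrary. In [1], however, the measure is placed on residuals and counts those satisfying a necessary inequality. Here it is placed on signals, so that $\varepsilon$ bounds the actual failure rate of (1). For the priors in (2), changing the size of the cube only rescales $\sigma$.

If $\varepsilon<1$, then $\operatorname{rank}\Phi\ge S$. Otherwise each support carries a null vector. Along that vector, $J$ is concave near any signal with full support, so such a signal is not the unique minimizer.

### B. The Asymptotic Regime

Throughout, let

$$L=\ln(N/S),\qquad\lambda=\ln(1/\sigma).$$

The law (3) is proved for $S\to\infty$, with $N>S$, $\sigma<1$, and $\varepsilon<1$ depending on $S$ so that

$$\ln(N/\varepsilon)=o(\lambda),\qquad\ln\lambda=o(L),\qquad\lambda=o(SL).\tag{6}$$

These conditions imply that $L\to\infty$, and that $SL/\lambda$ tends to infinity and is $o(S)$. The lower bound also requires

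$$\varepsilon\le\tfrac1{100},\qquad\varepsilon N=o\big((SL/\lambda)^2\big).\tag{7}$$

Under (6), the choice $\varepsilon=1/N$ satisfies (7) for large $S$.

The columns of $\Phi$ are denoted by $\phi_x$, and $\Phi_T$ is the submatrix with columns in $T$.

## III. SHARP LIMITS ON THE NUMBER OF EXCESS MEASUREMENTS

### A. Finding Confusable Signals for an Arbitrary Matrix

A standard packing argument charges $\ln(1/\eta)$ for each of the $K$ measurements at resolution $\eta$. To obtain (3), only about $K-S$ measurements can be charged, even when the submatrices of $\Phi$ are badly conditioned. The following lemma achieves this by adapting the distribution of supports to $\Phi$. It borrows the ideas of outlier removal [16] and volume sampling [17].

*Lemma 1:* There is an absolute constant $C_0$ with the following property. Suppose that $\Phi\Phi^{\mathsf T}=I_K$ and $S\le K\le2S$. Let $1\le m\le S/4$ be an integer, $n=S-m$, and $0<\eta\le1/e$. Assume

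$$(K-n)\ln(1/\eta)<(S-3m)L-S\ln\ln(1/\eta)-C_0S.\tag{8}$$

Then there is an exchangeable random pair $(T,f)$, $(T',f')$ such that $|T|=n$ and $f$ is uniform on $\Theta_T$ given $T$. With probability at least $17/20$, it satisfies

$$|T'\setminus T|\ge2m\qquad\text{and}\qquad\|\Phi(f-f')\|_2\le\eta\sqrt N.$$

*Proof:* Put $\nu=12S\ln(1/\eta)/N$. By (8), $\nu\le12e^{-C_0}$, so it may be assumed that $\nu\le1/80$.

*Removing outliers.* For $A\subset\Omega$, let $\Gamma=\eta^2I+\Phi_A\Phi_A^{\mathsf T}$. Start with $A=\Omega$. As long as some $x\in A$ has $\phi_x^{\mathsf T}\Gamma^{-1}\phi_x>\nu$, delete it and update $\Gamma$. Each deletion multiplies $\det\Gamma$ by less than $1-\nu$, while $\eta^{2K}\le\det\Gamma\le2^K$ throughout. There are therefore at most $K\ln(2/\eta^2)/\nu\le N/2$ deletions. At termination,

$$|A|\ge N/2\ge n/\nu,\qquad\phi_x^{\mathsf T}\Gamma^{-1}\phi_x\le\nu\quad(x\in A).$$

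*Estimating volumes.* For $T\subset A$ with $|T|=n$, define

$$C_T=\nu\eta^2I+\Phi_T\Phi_T^{\mathsf T},\qquad\Delta_T=\frac{\det C_T}{\det(\nu\Gamma)}.$$

Let $\omega_1\ge\dots\ge\omega_K\ge0$ be the eigenvalues of $\eta^{-2}\Phi_A\Phi_A^{\mathsf T}$. They are at most $\eta^{-2}$, so

$$\theta=\prod_{i>n}(1+\omega_i)^{-1}\ge(\eta^2/2)^{K-n}.$$

It will be shown that

$$\Delta_T\le e^K\theta,\qquad\sum_T\Delta_T\ge\nu^{-n}\theta.\tag{9}$$

The matrix $(\nu\Gamma)^{-1/2}C_T(\nu\Gamma)^{-1/2}$ is the sum of $\eta^2\Gamma^{-1}$ and a positive semidefinite matrix whose rank and trace are at most $n$. Its trace is at most $2K$, so its $n$ largest eigenvalues have product at most $(2K/n)^n\le e^K$. By Weyl's inequalities, its other eigenvalues are bounded, in order, by the $K-n$ largest eigenvalues of $\eta^2\Gamma^{-1}$. The product of the latter is $\theta$. This proves the first bound.

For the second, let $g_Y=\det(\eta^{-2}\Phi_Y^{\mathsf T}\Phi_Y)$, with $g_\emptyset=1$. Expansion in principal minors gives

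$$\Delta_T=\frac{\sum_{Y\subset T}\nu^{-|Y|}g_Y}{\prod_{i\le K}(1+\omega_i)}.$$

Each $Y\subset A$ of size $k\le n$ is contained in $\binom{|A|-k}{n-k}\ge(|A|/n)^{n-k}\ge\nu^{k-n}$ sets $T$. Moreover, $\sum_{|Y|=k}g_Y$ is the $k$th elementary symmetric function of the $\omega_i$. The sum of these functions over $k\le n$ is at least $\prod_{i\le n}(1+\omega_i)$. This proves (9), and consequently

$$Z=\sum_T\sqrt{\Delta_T}\ \ge\ e^{-K/2}\nu^{-n}\sqrt\theta\ \ge\ e^{-K}\nu^{-n}\eta^{K-n}.\tag{10}$$

*Sampling the pair.* Draw $T$ with probability $\sqrt{\Delta_T}/Z$, and draw $f$ uniformly from $\Theta_T$. Set $y=\Phi f+w$, where $w\sim\mathcal N(0,\nu\eta^2I)$ is independent. Let $(T',f')$ be a conditionally independent copy of $(T,f)$ given $y$. The pair is exchangeable.

The uniform density on $[-1,1]$ is at most $e$ times the standard Gaussian density. Given $T$, the density of $y$ is thus at most $e^n\det(2\pi C_T)^{-1/2}$. The joint density of $(T,y)$ is therefore at most

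$$\bar p=e^nZ^{-1}\det(2\pi\nu\Gamma)^{-1/2}.$$

Let $\mathcal E=\{y:y^{\mathsf T}(\nu\Gamma)^{-1}y\le40K\}$. The trace bound above and Markov's inequality give $\mathbb P(y\notin\mathcal E)\le1/20$. Integrating the $\mathcal N(0,\nu\Gamma)$ density over $\mathcal E$ shows that $\operatorname{vol}\mathcal E\le e^{20K}\det(2\pi\nu\Gamma)^{1/2}$.

For fixed $T'$, the number of sets $T$ with $|T'\setminus T|<2m$ is at most

$$V=2^S\Big(\frac{eN}{2m}\Big)^{2m}\le e^{2S}(N/S)^{2m}.$$

Sum the joint density over these $T$, average over $T'$ given $y$, and integrate over $\mathcal E$. By (10), for an absolute constant $C$,

$$\mathbb P\big(|T'\setminus T|<2m,\ y\in\mathcal E\big)\le V\bar p\operatorname{vol}\mathcal E\le e^{CS}\,\frac{(\ln(1/\eta))^S}{\eta^{K-n}(N/S)^{S-3m}}.$$

By (8), this is at most $1/20$ when $C_0$ is large enough.

Finally, $w'=y-\Phi f'$ has the same law as $w$. Hence

$$\mathbb E\|\Phi(f-f')\|_2^2=\mathbb E\|w'-w\|_2^2\le4\nu\eta^2K\le\eta^2N/20.$$

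The norm bound therefore fails with probability at most $1/20$. ∎

### B. A Lower Bound for General Concave Priors

Two signals with nearly equal measurements need not cause a failure, because passing from one to the other requires a correction of positive cost. The remaining $m$ entries of the signal will pay for that correction.

*Theorem 1:* Let $\rho_\sigma$ be any concave prior. Let $1\le m\le S/4$ be an integer, and suppose that $\varepsilon$ and $\eta>0$ satisfy

$$\varepsilon\le\frac1{100}\min\Big\{1,\frac{m^2}N\Big\},\qquad\rho_\sigma(\eta)\le\frac{m^3}{160SN^2}\,\rho_\sigma(1).\tag{11}$$

Then every $K\times N$ matrix with $K\le2S$ that provides $\varepsilon$-weak recoverability satisfies

$$(K-S+m)\ln(1/\eta)\ge(S-3m)L-S\ln\ln(1/\eta)-C_0S.\tag{12}$$

*Proof:* Recovery depends only on the null space, and (12) for $\operatorname{rank}\Phi$ implies (12) for $K$. It may therefore be assumed that $\Phi\Phi^{\mathsf T}=I_K$ and $K\ge S$. Concavity and (11) give $\eta\le1/160$.

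Suppose that (12) fails, and take the pair from Lemma 1. By exchangeability, $J(f')\le J(f)$ with probability at least $1/2$. Put $a=m/(20S)$. By Markov's inequality, the probability that $f'$ has at least $m$ entries of magnitude below $a$ on $T'$ is at most $1/20$. Thus the following hold together with probability at least $3/10$:

- $J(f')\le J(f)$;
- $z=\Phi^{\mathsf T}\Phi(f-f')$ satisfies $\|z\|_2\le\eta\sqrt N$;
- some set $U\subset T'\setminus T$ of size $m$ has $|f'(x)|\ge a$ for all $x\in U$.

Draw a uniformly random $m$-set $F\subset\Omega\setminus T$ and a uniform $v\in\Theta_F$, independently of the other variables given $T$. Given $(T,F)$, the signal $f+v$ is uniform on $\Theta_{T\cup F}$. Its failure probability is therefore at most $\varepsilon$.

Condition on a pair with the three listed properties. Let $H$ count the indices $x\in U\cap F$ at which $|v(x)|\ge1/2$ and $v(x)f'(x)<0$. Its mean is

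$$\mu=\frac{m^2}{4(N-n)}\ge\frac{m^2}{4N}.$$

The counted events are pairwise negatively correlated, so $\mathbb EH^2\le\mu+\mu^2$. The Paley–Zygmund inequality gives

$$\mathbb P(H>\mu/2)\ge\frac{\mu}{4(1+\mu)}\ge\frac1{20}\min\{1,m^2/N\}.$$

The vector $u=f'+v+z$ has the same measurements as $f+v$. At each index counted by $H$, cancellation saves at least $\rho_\sigma(a)\ge a\rho_\sigma(1)$ relative to the separate costs of $f'$ and $v$. Jensen's inequality gives $J(z)\le N\rho_\sigma(\eta)$. Since $f$ and $v$ have disjoint supports,

$$J(u)\le J(f+v)-Ha\rho_\sigma(1)+N\rho_\sigma(\eta).$$

If $H>\mu/2$, then (11) makes the right side smaller than $J(f+v)$. The failure probability is thus at least $\frac3{200}\min\{1,m^2/N\}>\varepsilon$, a contradiction. ∎

### C. Attaining the Bound on All Supports

In this subsection the prior is one of (2), and (6) is assumed. Fix $\xi\in(0,1)$ and put

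$$K=S+r,\qquad r=\lceil(1+\xi)SL/\lambda\rceil.\tag{13}$$

Then $r\to\infty$ and $r=o(S)$. Let $\Phi$ have independent standard Gaussian entries, so that any $K$ columns are almost surely linearly independent. Define

$$\tau=S\sigma,\qquad\psi(t)=\min\{1,\max\{|t|,\tau\}\}.$$

For large $S$, one has $\tau<1$ and $r\ln(1/\tau)=(1+\xi+o(1))SL$.

A bound for one support, followed by a union bound over supports, would lose a factor of two in $r$. The proof instead establishes properties of $\Phi$ that hold on all supports, and then uses only the randomness of the amplitudes. The first step includes the usual reduction to basic solutions; compare [11, Lemma III.3].

*Lemma 2:* Let $|T|=S$. If $f\in\Theta_T$ is not recovered, there are a $K$-set $B\not\supset T$ and a vector $u$ supported in $B$ such that $\Phi u=\Phi f$ and

$$\prod_{x\in B}\psi(u(x))\le e\tau^r.\tag{14}$$

*Proof:* Take a feasible $u\ne f$ with $J(u)\le J(f)$. Suppose that its active columns are dependent, and move along a null vector supported on them. The cost is strictly concave on the interval where no sign changes, and it is strictly monotone if that interval is a half-line. Hence some finite endpoint has smaller support and strictly smaller cost. Repetition gives a feasible $u\ne f$ with $J(u)\le J(f)$ and at most $K$ nonzero entries. Extend its support to a $K$-set $B$. Since $\Phi_B$ is invertible, $T\not\subset B$.

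If at least $r$ entries of $u_B$ have magnitude below $\tau$, then (14) is immediate. This is always so for the Laplace and Geman priors. Indeed, $J(f)<S$, and each entry of magnitude at least $\tau$ costs at least $S/(S+1)$.

For the log prior, $J(u)\le J(f)$ gives

$$\prod_{x\in B}(\sigma+|u(x)|)\le\sigma^r(1+\sigma)^S\le e\sigma^r.$$

Replacing a factor by $\psi(u(x))$ multiplies it by at most $S$ if $|u(x)|<\tau$, and does not increase it otherwise. If fewer than $r$ entries are below $\tau$, this gives (14). ∎

For such a pair $(T,B)$, write

$$D=T\setminus B,\qquad d=|D|\ge1,\qquad R=B\setminus T,\qquad|R|=d+r.$$

The vector $u$ is determined by

$$u_B=f_B+Gf_D,\qquad G=\Phi_B^{-1}\Phi_D.\tag{15}$$

Let $G_Y$ consist of the rows of $G$ indexed by $Y$. Put $q=\lceil\sqrt r\rceil$ and $\beta=\xi/8$.

*Lemma 3:* With probability tending to one, both of the following hold.

(a) For all $(T,B)$ and all $Y\subset R$ with $1\le|Y|\le d-q$,
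$$\det(G_YG_Y^{\mathsf T})^{1/2}\ge e^{-3SL/q}.$$

(b) Every column has norm at most $N$, and has distance at least $\sigma^{1-2\beta}$ from the span of any set of at most $S+\beta r$ other columns.

*Proof:* For (a), put $k=|Y|$ and $p=d-k\ge q$. Let $M$ consist of the rows of $\Phi_B^{-1}$ indexed by $Y$. By the Schur complement formula, $(MM^{\mathsf T})^{-1}$ is the Gram matrix of the columns in $Y$ after projection off the other $K-k$ columns of $B$. Its determinant is distributed as $\prod_{i=1}^k\chi_i^2$. Since $\Phi_D$ is independent of $M$,

$$\det(G_YG_Y^{\mathsf T})\ \overset{\mathrm{law}}=\ \prod_{i=1}^k\frac{\chi^2_{i+p}}{\chi^2_i},$$

with all chi-square variables independent. The moment formula $\mathbb E(\chi_i^2)^t=2^t\Gamma(i/2+t)/\Gamma(i/2)$, in which $\Gamma$ is the gamma function, gives

$$\mathbb E(\chi_i^2)^{p/2}\;\mathbb E(\chi_{i+p}^2)^{-p/2}=1.$$

Hence $\mathbb E\det(G_YG_Y^{\mathsf T})^{-p/2}=1$. By Markov's inequality, (a) fails for a given triple $(T,B,Y)$ with probability at most $e^{-3SL}$. There are at most $\binom NS\binom NK2^K\le e^{(2+o(1))SL}$ triples.

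For (b), it suffices to consider spans of $s=\lfloor S+\beta r\rfloor$ columns. The distance is then the norm of a standard Gaussian vector of dimension $K-s\ge(1-\beta)r$. It is below $t$ with probability at most $t^{K-s}$. There are at most $N\binom Ns\le e^{(1+o(1))SL}$ choices. The union bound tends to zero because

$$(1-2\beta)(1-\beta)(1+\xi)\ge1+\xi/4.$$

Finally, Markov's inequality shows that some column has norm above $N$ with probability at most $K/N\to0$. ∎

*Theorem 2:* Let the prior be one of (2), assume (6), and fix $\xi\in(0,1)$. A standard Gaussian matrix with the number of rows in (13) provides $\varepsilon$-weak recoverability with probability tending to one.

*Proof:* Fix a matrix in general position that satisfies Lemma 3, and fix any $T$. Probabilities below refer to a uniform $f\in\Theta_T$. All error terms are uniform in $T$ and $B$.

*A small-product estimate.* Fix $B$ and $Y\subset R$ with $|Y|\le\max\{0,d-q\}$. Put $\alpha=1-1/L$. Then

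$$\psi(t)^{-\alpha}\le1+|t|^{-\alpha}\mathbf 1(|t|\le1),\qquad\int_{-1}^1|t|^{-\alpha}\,dt=2L.$$

By (15), the entries of $u$ on $T\cap B$ are conditionally independent given $f_D$, with densities at most $1/2$. The vector $u_Y=G_Yf_D$ depends only on $f_D$. Compare the uniform density with the Gaussian density, as in Lemma 1. Lemma 3(a) then shows that every nonempty subvector of $u_Y$ has density at most $e^{S+3SL/q}$. Conditioning on $f_D$ and expanding the product over $Y$ gives

$$\mathbb E\prod_{x\in Y\cup(T\cap B)}\psi(u(x))^{-\alpha}\le e^{S+3SL/q}(1+2L)^K=e^{o(SL)}.$$

Therefore, for $0\le t\le3SL$,

$$\mathbb P\Big(\prod_{x\in Y\cup(T\cap B)}\psi(u(x))\le e^{-t}\Big)\le e^{-t+o(SL)}.\tag{16}$$

The number of sets $B$ with a given $d$ is at most

$$\binom Sd\binom N{d+r}\le e^{(d+r)L+2S}=e^{dL+o(SL)}.\tag{17}$$

*Distant competitors: $d\ge\beta^2r/2$.* Suppose that (14) holds. Let $Y$ contain the $d-q$ indices of $R$ with the smallest values of $\psi(u(x))$. Since $\psi\le1$,

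$$\prod_{x\in Y\cup(T\cap B)}\psi(u(x))\le(e\tau^r)^{(d-q)/(d+r)}.$$

Apply (16), and sum over at most $2^K$ sets $Y$ and over the sets $B$ counted in (17). The total probability for this $d$ is at most

$$\exp\Big\{SL\Big[\frac dS-(1+\xi)\frac d{d+r}+o(1)\Big]\Big\}.$$

Here $d/S\le d/(d+r)+o(1)$, because $d\le S$ and $r=o(S)$. Also $d/(d+r)\ge\beta^2/3$. The probability is thus at most $\exp\{-(\xi\beta^2/3-o(1))SL\}$.

*Nearby competitors: $1\le d<\beta^2r/2$.* Discard the signals having an entry of magnitude below $\varepsilon/(2S)$ on $T$. Their measure is at most $\varepsilon/2$.

For every remaining signal, more than $\beta r$ entries of $u_R$ have magnitude at least $\tau^{1-\beta}$. To see this, suppose otherwise and take $x\in D$. Project the identity $\Phi(u-f)=0$ off the columns in $T\setminus\{x\}$ and the columns of those large entries. Lemma 3(b) gives

$$\frac\varepsilon{2S}\,\sigma^{1-2\beta}\le KN\tau^{1-\beta}.$$

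This implies $\varepsilon\le2S^2KN\sigma^\beta$, which contradicts (6) for large $S$.

It follows that

$$\prod_{x\in R}\psi(u(x))\ge\tau^{d+r-\beta^2r}\ge\tau^{r-\beta^2r/2}.$$

Hence (14) forces $\prod_{x\in T\cap B}\psi(u(x))\le e\tau^{\beta^2r/2}$. By (16) with $Y=\emptyset$, this has probability at most $\exp\{-(\beta^2/2-o(1))SL\}$. By (17), there are only $e^{o(SL)}$ nearby sets $B$.

Lemma 2 now bounds the failure measure by $\varepsilon/2+e^{-cSL}$, where $c>0$ depends only on $\xi$. Since $\ln(1/\varepsilon)=o(SL)$, this is eventually at most $\varepsilon$. ∎

*Corollary 1:* For each prior in (2), under (6) and (7),

$$K^*-S=(1+o(1))\,\frac{S\ln(N/S)}{\ln(1/\sigma)}.$$

*Proof:* Theorem 2 gives the upper bound, since $\xi$ is arbitrary. In particular, $K^*\le2S$ for large $S$.

For the lower bound, take $m=\lceil10\sqrt{\varepsilon N}\rceil$ and $\eta=\sigma/(320SN^2)$. Then $m=o(SL/\lambda)$. By (5), $\rho_\sigma(\eta)\le\eta/\sigma$ and $\rho_\sigma(1)\ge1/2$, so (11) holds. By (6), $\ln(1/\eta)=(1+o(1))\lambda$, and the right side of (12) is $(1-o(1))SL$. ∎

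## IV. THE COST OF A VERY SMALL FAILURE MEASURE

### A. A Null Space Estimate

The regime (6) has $\varepsilon\gg\sigma$. When $\varepsilon=\sigma^j$ with $j\ge2$, signals having on the order of $j$ entries below $\sigma$ can no longer be ignored. The prior acts like $\ell_1$ on these entries, and this changes the measurement count.

The upper bound uses the standard block decomposition [5] and two facts about a $K\times n$ standard Gaussian matrix with $2\le n\le K$. For $t>0$, its extreme singular values satisfy [18, Prop. A.3], [19]

$$\mathbb P(s_{\min}\le t)\le\Big(\frac{e\sqrt K\,t}{K-n+1}\Big)^{K-n+1},\qquad\mathbb P\big(s_{\max}>\sqrt K+\sqrt n+t\big)\le e^{-t^2/2}.$$

Write $h_1^*\ge h_2^*\ge\cdots$ for the ordered magnitudes of the entries of $h$.

*Lemma 4:* Let $S\ge2$ and $N\ge4S$, and let $\kappa$ exceed a sufficiently large absolute constant. There is a matrix with at most $\lceil100S(1+L/\ln\kappa)\rceil$ rows whose null vectors satisfy

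$$\sum_{i>4S}h_i^*\ge\frac{\sqrt S\,\|h\|_2}\kappa.\tag{18}$$

*Proof:* Let $K$ be the stated number. If $K\ge N$, use the identity. Otherwise, take a standard Gaussian matrix.

A given set of $5S$ columns has $s_{\min}\le\sqrt{K/\kappa}$ with probability at most $\kappa^{-K/8}$. A given set of $S$ columns has $s_{\max}>3\sqrt{K\ln\kappa}$ with probability at most $\kappa^{-K/2}$. There are at most $e^{5S(L+1)}$ sets of either kind, and $K\ln\kappa\ge100S(L+1)$. Some realization therefore avoids all these events.

Split a null vector $h$ into $h^{(0)}$, which holds its $5S$ largest entries, and successive blocks $h^{(1)},h^{(2)},\dots$ of $S$ entries, the last possibly shorter. Since $\Phi h^{(0)}=-\sum_{l\ge1}\Phi h^{(l)}$,

$$\|h\|_2\le\big(1+3\sqrt{\kappa\ln\kappa}\big)\sum_{l\ge1}\|h^{(l)}\|_2\le\frac\kappa{\sqrt S}\sum_{i>4S}h_i^*.$$

The last step bounds each entry of a block by the average of the $S$ magnitudes preceding that block. ∎

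### B. Matching Bounds

*Theorem 3:* Let the prior be one of (2), with $0<\sigma<1/4$. Let $S\ge2$, $N\ge4S$, and $\varepsilon=\sigma^j$, where $\max\{2,\sigma S\}\le j\le\infty$. Then, with absolute implied constants,

$$K^*\asymp S+\frac{S\ln(N/S)}{\ln(2+S/j)}.\tag{19}$$

*Proof of the lower bound:* The packing step follows [8]. Put $s=\lfloor S/2\rfloor$ and $k=\min\{s,\lfloor j/2\rfloor\}$. By [8, Lemma 2.3], there is a family of at least $(N/(4s))^{s/2}$ subsets of $\Omega$ of size $s$ whose pairwise intersections have size less than $s/2$.

Give the range of $\Phi$ the norm $\|y\|=\min\{\|z\|_1:\Phi z=y\}$. The images of the indicator vectors of these sets lie in the ball of radius $s$. Suppose that

$$K\ln(1+8s/k)<\frac s2\ln\frac N{4s}.\tag{20}$$

By comparison of volumes, two images are then at distance less than $k/4$. Thus there are $h\in\{0,\pm1\}^N$ and $z\in\mathbb R^N$ with

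$$k<\|h\|_0\le S,\qquad\Phi z=\Phi h,\qquad\|z\|_1<k/4.$$

Choose an $S$-set $T$ containing the support of $h$. For almost every $f\in\Theta_T$, the one-sided derivative of $J$ at $f$ in the null direction $z-h$ is at most

$$\frac1\sigma\Big[\|z\|_1-\sum_{x\in T}\rho'\big(|f(x)|/\sigma\big)\operatorname{sgn}(f(x))\,h(x)\Big].$$

Fix $k$ indices in the support of $h$. With probability $(\sigma/2)^k$, all of them satisfy $0<f(x)h(x)\le\sigma$. By (5), they then contribute at least $k/4$ to the sum. The rest of the sum is independent of them and symmetric, so it is nonnegative with probability at least $1/2$. The derivative is therefore negative with probability at least

$$\tfrac12(\sigma/2)^k>\sigma^{2k}\ge\varepsilon.$$

Hence $\varepsilon$-weak recoverability excludes (20). Since $\ln(N/(4s))\ge L/2$, $k\ge\min\{s,j/4\}$, and $K\ge S$, the lower bound follows.

*Proof of the upper bound:* Put $Q=S/j$. If $Q$ is below any fixed absolute constant, use a matrix with $O(SL)$ rows that recovers all $S$-sparse signals [4]–[6]. It may thus be assumed that $Q$ is large. Note that $\sigma\le1/Q$. Set

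$$\zeta=Q^{-1/20},\qquad\kappa=\frac1{7\sqrt\zeta},\qquad a=\sigma^{1/8}.$$

Take the matrix from Lemma 4. Since $\ln\kappa\asymp\ln Q$, it has the required number of rows.

Fix $T$. By the Chernoff bound, a uniform $f\in\Theta_T$ has at least $\zeta S$ entries of magnitude at most $2a$ on $T$ with probability at most

$$(2ea/\zeta)^{\zeta S}\le\sigma^{\zeta S/20}\le\sigma^j.$$

It remains to show that every other $f\in\Theta_T$ is recovered.

Let $h\ne0$ be a null vector, and put $b=\|h\|_2/\sqrt S$ and $c=b/(3\kappa)$. Then

$$J(h_{\Omega\setminus T})\ge\sum_{i>S}\rho_\sigma(h_i^*)\ge3S\rho_\sigma(c)\ge\frac S\kappa\,\rho_\sigma(b).\tag{21}$$

The middle inequality is immediate if $h_{4S}^*\ge c$. Otherwise $\rho_\sigma(h_i^*)\ge h_i^*\rho_\sigma(c)/c$ for all $i>4S$, and it follows from (18).

Suppose first that $b\ge\sigma^{1/4}$. Then $c\ge\sigma^{1/2}$, so (5) gives $\rho_\sigma(c)\ge\rho_\sigma(1)/2$. By (21), $J(f+h)\ge\frac32S\rho_\sigma(1)>J(f)$.

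Suppose next that $b<\sigma^{1/4}$, and let

$$T_1=\{x\in T:|f(x)|\le2a\ \text{ or }\ |h(x)|>a\}.$$

Then $|T_1|\le\zeta S+Sb^2/a^2\le2\zeta S$. By subadditivity, concavity, and the Cauchy–Schwarz inequality, the decrease in cost on $T_1$ is at most

$$\sum_{x\in T_1}\rho_\sigma(|h(x)|)\le\rho_\sigma(b)\sum_{x\in T_1}\Big(1+\frac{|h(x)|}b\Big)\le4\sqrt\zeta\,S\rho_\sigma(b).$$

On $T\setminus T_1$, both $|f(x)|$ and $|f(x)+h(x)|$ exceed $a$. The slope of $\rho_\sigma$ on $[a,\infty)$ is at most $\rho_\sigma(1)/a$. Moreover, (5) gives

$$\frac{\rho_\sigma(b)}b\ge\frac{\rho_\sigma(\sigma^{1/4})}{\sigma^{1/4}}\ge\frac{\rho_\sigma(1)}{2\sigma^{1/4}}.$$

Since $\|h_T\|_1\le Sb$, the decrease on $T\setminus T_1$ is at most

$$\frac{Sb\,\rho_\sigma(1)}a\le2\sigma^{1/8}S\rho_\sigma(b)\le2\sqrt\zeta\,S\rho_\sigma(b).$$

The total decrease on $T$ is thus at most $6\sqrt\zeta\,S\rho_\sigma(b)$. By (21), the increase off $T$ is at least $7\sqrt\zeta\,S\rho_\sigma(b)$. Hence $J(f+h)>J(f)$. ∎

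*Remark 1:* For $\varepsilon=e^{-\gamma S}$, one has $j=\gamma S/\lambda$. If $\gamma S\ge2\lambda$ and $\gamma\ge\sigma\lambda$, then (19) reads

$$K^*\asymp S+\frac{SL}{\ln(2+\lambda/\gamma)}.$$

For fixed $\gamma$ and small $\sigma$, this is (4), with constants depending on $\gamma$.

## V. EXAMPLES OF MEASUREMENT TRENDS

Take $N=S^2$ and $\sigma=\exp(-\ln^2S)$, with any prior in (2). Corollary 1 and Theorem 3 give the following counts as $S\to\infty$.

| Failure measure $\varepsilon$ | Least number of measurements |
|---|---|
| $1/N$ | $S+(1+o(1))S/\ln S$ |
| $e^{-\sqrt S}$ | $\asymp S$ |
| $e^{-S}$ | $\asymp S\ln S/\ln\ln S$ |
| $0$ | $\asymp S\ln S$ |

The prior is the same in all four rows. It nearly attains the $\ell_0$ count at a polynomially small failure measure, and loses most of that advantage at an exponentially small one.

A constant failure measure is covered in lower dimensions. Take $N=S^a$ with fixed $1<a<2$, the same $\sigma$, and any fixed $\varepsilon\in(0,1/100]$. Then (6) and (7) hold, and

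$$K^*=S+(a-1+o(1))\frac S{\ln S}.$$

Corollary 1 can also be read as a rule for choosing the scale. Within its regime, the scale at which an optimal matrix needs $K$ measurements is

$$\sigma=(N/S)^{-(1+o(1))S/(K-S)}.$$

The exponent is the same for the three priors, although two are bounded and one is not.

## VI. SUMMARY

The measurement economy offered by weak recoverability has been determined in two regimes for the log, Laplace, and Geman priors. Under (6) and (7), the optimal excess over $S$ is asymptotically $S\ln(N/S)/\ln(1/\sigma)$, and no designed matrix improves on the Gaussian constant. For failure measure $\sigma^j$ with $j\ge\max\{2,\sigma S\}$, Theorem 3 gives the optimal count up to absolute constants. In particular, a guarantee $e^{-\gamma S}$ in that range, with fixed $\gamma$ and small $\sigma$, permits a saving of at most order $\ln\ln(1/\sigma)$.

These results concern global minimizers, real signals, and guarantees on every support. They do not assert that (1) can be solved efficiently. Matching bounds are not proved outside the stated ranges, for example for a fixed positive failure measure when $\sigma$ is fixed or $N\ge S^2$.

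## REFERENCES

[1] J. Trzasko and A. Manduca, "Relaxed conditions for sparse signal recovery with general concave priors," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[2] E. Candès, M. Wakin, and S. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Analysis and Applications*, vol. 14, pp. 877–905, 2008.

[3] J. Trzasko and A. Manduca, "Highly undersampled magnetic resonance image reconstruction via homotopic $\ell_0$-minimization," *IEEE Trans. Medical Imaging*, vol. 28, pp. 106–121, 2009.

[4] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, pp. 253–263, 2008.

[5] E. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 346, pp. 589–592, 2008.

[6] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Applied and Computational Harmonic Analysis*, vol. 22, pp. 335–355, 2007.

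[7] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Processing*, vol. 62, 2014; arXiv:1211.7089.

[8] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010; arXiv:1002.0672.

[9] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 035020, 2008.

[10] Y. Shen, J. Fang, and H. Li, "Exact reconstruction analysis of log-sum minimization for compressed sensing," *IEEE Signal Processing Letters*, vol. 20, no. 12, 2013.

[11] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," *Inverse Problems*, vol. 32, 2016; arXiv:1504.02923.

[12] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," *IEEE Trans. Information Theory*, vol. 57, no. 11, 2011.

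[13] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511, 2026.

[14] K. Do Ba, P. Indyk, E. Price, and D. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[15] M. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Information Theory*, vol. 55, 2009.

[16] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Computer and System Sciences*, vol. 68, 2004.

[17] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[18] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

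[19] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
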